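# Sixteen Merging Neurons Can Form a Wall at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neurons that merge along a channel to infinity become a gated linear unit and lose exactly one parameter. We ask whether a larger group can merge at the same price. We consider one hidden layer with an analytic activation whose derivatives at the merging point are linearly independent on the data. We prove that groups of 3 to 15 neurons lose at least two parameters, in every input dimension. Sixteen neurons can lose only one, if the input dimension is at least six. Their limits form a hypersurface in function space with finite networks on both sides, which we call a *wall at infinity*. For softplus, sigmoid and tanh networks of width at least 16, with sufficiently many generic inputs in dimension at least six, gradient flow on the squared loss converges to this wall for an open set of labels and initializations. The output weights grow as $t^{3/7}$, and the loss approaches its limit as $t^{-1/7}$. The limit is not a critical point in function space, and reflecting the sixteen neurons gives a loss below the limiting value.

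## 1 Introduction

Martinelli et al. [1] found that gradient flow often enters channels in which input weights merge while output weights diverge with opposite signs. They hypothesized that these channels end in local minima at infinity, and analyzed pairs of neurons in detail. If $\epsilon$ is half the distance between the two input weight vectors, then

$$a_1\sigma(w_1\cdot x)+a_2\sigma(w_2\cdot x)=c\,\sigma(w\cdot x)+(v\cdot x)\,\sigma'(w\cdot x)+O(\epsilon^2).$$

This limit has two special properties. Only the parameter $\epsilon$ is lost, so gated linear units form a hypersurface in the closure of the set of network functions. Moreover, $\epsilon\to-\epsilon$ merely exchanges the neurons, so continuing through $\epsilon=0$ produces no new functions.

Is this the only hypersurface that merging neurons can produce? The question matters for training, because a hypersurface can separate a manifold of functions, whereas a set of codimension two cannot. We prove the following, under the independence conditions of Section 1.2.

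1. A group of 3 to 15 merging neurons loses at least two parameters (Section 2).
2. In input dimension at least six, an explicit group of 16 neurons loses only one. The resulting hypersurface has finite networks on both sides (Section 3).
3. For an open set of labels and initializations, gradient flow follows a channel to a non-critical point on this hypersurface. We determine its rate, including the constant (Section 4).

### 1.1 Related Work

*Limits of networks of fixed width:* Sets of network functions are typically not closed [2], just as sets of tensors of bounded rank are not [3]. This can force gradient flow to diverge [4]. Grill, Kohn and Marchetti [5] describe the boundary for monomial activations of high degree in terms of osculating spaces. In [1], three neurons produce a second derivative, and general multi-neuron channels are left open.

*Divergence towards a non-minimum:* Paatero [6] observed that tensor fitting can be obstructed by higher-rank tensors lying between the initialization and the solution. The closest dynamical result is due to Lau [7]. For networks with a shared scalar bottleneck, Lau proves divergence at rate $t^{1/3}$ towards a limit that can be improved by passing reciprocal weights through zero. There, input weights tend to zero and each neuron converges separately. Lau contrasts this with merging pairs, whose loss is even in $\epsilon$. We show that merging itself can create such an obstruction, at a point where the individual neurons are non-degenerate.

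*Collisions of points:* Limits of exponential sums are classical [8] and correspond to local Gorenstein algebras. The dimension of the family of these algebras is known up to length 9 [9], and the components of the Gorenstein locus of the Hilbert scheme are known up to length 14 [10]. Our count uses Iarrobino's symmetric decomposition [11], as does [12], and refines the tangent space argument of [13]. Bertone, Cioffi and Roggero [14] proved with computer algebra that Gorenstein algebras with Hilbert function $(1,7,7,1)$ are limits of 16 complex points. With a parameter count, their theorem gives the complex counterpart of our hypersurface. We show that 16 is the first size beyond pairs at which a hypersurface occurs, construct a real chart across it by hand, and analyze its effect on training. Our configuration consists of two orthogonal bases, a classical example of self-associated points [15].

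### 1.2 Setup

As in [1], we consider

$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\Big(y^{(i)}-\sum_{p=0}^{r-1}a_p\,\sigma(w_p\cdot x^{(i)})\Big)^2,\qquad \dot\theta=-\nabla_\theta\mathcal L .$$

The inputs have $d$ free coordinates and a last coordinate equal to 1. We put $n=d+1$, so each neuron has $n+1$ parameters. The activation $\sigma$ is real analytic on $\mathbb R$.

For a polynomial $P$ on $\mathbb R^n$ with homogeneous parts $P_j$, define the unit

$$U_{w,P}(x)=\sum_jP_j(x)\,\sigma^{(j)}(w\cdot x).$$

Polynomials of degree one give the limits of pairs. The *features of order at most $m$ at $w$* are the functions $x^\beta\sigma^{(|\beta|)}(w\cdot x)$ with $|\beta|\le m$. Our theorems assume that certain features are linearly independent on the data. The following lemma supplies this assumption (Appendix A.1).

**Lemma 1.** *Let $\sigma$ be softplus, sigmoid or tanh. Take finitely many weight vectors whose non-bias parts are nonzero and pairwise non-parallel. Any $N_0$ distinct features at these vectors are linearly independent on almost every choice of $N\ge N_0$ inputs.*

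## 2 Groups of three to fifteen neurons lose at least two parameters

A pair of neurons has $2n+2$ parameters, and its limits $(w,c,v)$ have $2n+1$. The next thirteen group sizes behave differently.

**Theorem 1.** *Let $3\le k\le15$ and let $n$ be arbitrary. There is a semialgebraic set $\mathcal E_k$ of pairs $(w,P)$ with*

$$\dim\mathcal E_k\le k(n+1)-2$$

*and the following property. Suppose that the input weights of $k$ neurons converge to $w$, and that their joint output converges on the data. If the features of order at most $k-1$ at $w$ are independent on the data, then the limit is $U_{w,P}$ for some $(w,P)\in\mathcal E_k$.*

The theorem makes no assumption on the shape of the group or on the relative speeds at which its neurons merge.

The proof (Appendix A) has two steps. We first show that $P$ and its partial derivatives of all orders span at most $k$ dimensions. We then bound the dimension of the set of all such polynomials.

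For cubics in $\nu$ variables and $k=2\nu+2$, the bound on the number of lost parameters is

$$1+\tfrac16\,\nu(\nu+1)(7-\nu).$$

It first drops to one at $\nu=7$, which suggests looking at sixteen neurons in seven dimensions.

## 3 Sixteen neurons can lose only one parameter

Index the coordinates of $\mathbb R^7$ by the nonzero elements of $\mathbb F_2^3$, that is, by the points of the Fano plane. For nonzero $u\in\mathbb F_2^3$, let $\chi_u\in\mathbb R^7$ have entries $(-1)^{u\cdot i}$. Consider this finite difference stencil, with $p=0$ denoting the origin:

| Offset $\zeta_p^\circ$ | Number of points | Weight $\alpha_p^\circ$ |
|---|---|---|
| $0$ | 1 | $32$ |
| basis vectors $e_i$ | 7 | $8$ |
| $(1,\dots,1)/9$ | 1 | $-81$ |
| $\chi_u$ | 7 | $-1$ |

Write $x=(x',x'')\in\mathbb R^7\times\mathbb R^{n-7}$ and $C_j(x')=\frac1{j!}\sum_p\alpha_p^\circ(\zeta_p^\circ\cdot x')^j$. Parseval's identity gives $C_0=C_1=C_2=0$. Hence

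$$\sum_{p=0}^{15}\frac{\alpha_p^\circ}{\epsilon^3}\,\sigma(w\cdot x+\epsilon\,\zeta_p^\circ\cdot x')=C_3(x')\,\sigma'''(w\cdot x)+\epsilon\,C_4(x')\,\sigma^{(4)}(w\cdot x)+O(\epsilon^2).\tag{1}$$

A forward difference also has an error of order $\epsilon$, but moving its center removes that error. Here no such repair is available. Moving the center only adds multiples of $C_3$, and $C_3$ does not divide $C_4$. Nor can the stencil be deformed: up to translation and scale, it is locally determined by its moments of degree at most three.

To place the stencil in a network of width $r\ge16$, fix a center $w^\circ$ and $r-16$ further neurons with nonzero output weights. We assume:

**(R)** The features of order at most 4 at $w^\circ$, together with the features of order at most 1 at the further neurons, are linearly independent on the data.

For the activations and weight vectors of Lemma 1, (R) holds for almost every choice of $N\ge\binom{n+4}{4}+(r-16)(n+1)$ inputs.

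**Theorem 2.** *Let $d\ge6$ and $r\ge16$, and assume (R). There are an open ball $B\subset\mathbb R^{r(n+1)}$, with coordinates $\xi=(\vartheta,\epsilon)$ and center $\xi^\circ=(\vartheta^\circ,0)$, and a diffeomorphism $\Theta$ from $B\setminus\{\epsilon=0\}$ onto an open set of network parameters, with the following properties.*

1. *Sixteen neurons have output weights $\alpha_p(\xi)/\epsilon^3$, where $\alpha_p(\xi^\circ)=\alpha_p^\circ$ and $\alpha_0\equiv32$. Their input weights lie within $O(\epsilon)$ of one another. The functions $\alpha_p$, all input weights, and the remaining output weights are analytic on $B$.*
2. *The vector of network outputs extends to an analytic embedding $F:B\to\mathbb R^N$.*
3. *At $\epsilon=0$, the sixteen neurons compute a unit $U_{w,P}$ with $\deg P=3$. The pairs $(w,P)$ obtained in this way form a manifold of dimension $16(n+1)-1$.*

The proof is in Appendix B. We call $F(\{\epsilon=0\})$ a *wall at infinity*. The manifold of functions $F(B)$ continues smoothly across it, and both sides consist of finite networks of width $r$. A path in $B$ can change sides only by passing through infinite output weights.

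## 4 A channel to the wall need not end at a minimum

By Theorem 2, the loss extends to an analytic function $\mathcal L(\xi)$ on $B$. For labels near $F(\xi^\circ)$, it is strongly convex near $\xi^\circ$. Its minimizer may nevertheless lie on the far side of the wall.

**Theorem 3.** *Under the assumptions of Theorem 2, there are a nonempty open set $\mathcal Y\subset\mathbb R^N$ of labels and a nonempty open set $\mathcal O$ of parameters such that the following holds for all $y\in\mathcal Y$ and $\theta(0)\in\mathcal O$.*

1. *Gradient flow remains in $\Theta(\{\epsilon>0\})$, and $\xi(t)$ converges to a point $\xi_\infty=(\vartheta_\infty,0)$. This point is not critical:*
$$h:=\partial_\epsilon\mathcal L(\xi_\infty)>0 .$$
2. *With $\bar\alpha=\|\alpha(\xi_\infty)\|_2$ and $\mathcal L_\infty=\mathcal L(\xi_\infty)$,*
$$\epsilon(t)\sim\Big(\frac{9\bar\alpha^2}{7ht}\Big)^{1/7},\qquad \mathcal L(t)-\mathcal L_\infty\sim h\,\epsilon(t),\qquad \|\theta(t)\|\sim\frac{\bar\alpha}{\epsilon(t)^3}.$$
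3. *For all large $t$, the reflected network $\Theta(\vartheta(t),-\epsilon(t))$ has loss below $\mathcal L_\infty$. Gradient flow restarted there converges to a local minimum with finite parameters.*

*The set $\mathcal Y$ contains the labels of a nonempty open set of teachers of width $r$. For these labels $\mathcal L_\infty>0$, while the restarted flow converges to the teacher.*

The proof is in Appendix C. A concrete teacher is the left side of (1) with a small negative $\epsilon$. A student initialized at its mirror image, with $\epsilon$ replaced by $-\epsilon$, diverges at positive loss.

These trajectories satisfy both defining conditions of a channel in [1]: input weights merge, and output weights of opposite signs diverge. Yet finite networks of the same width, arbitrarily close to the limit as functions, have smaller loss.

## 5 Discussion

At a center with independent features, pairs are the only groups of fewer than sixteen merging neurons whose limits form a hypersurface. The hypersurface that appears at sixteen has two sides. Gradient flow slows down near it because a fixed change of the function requires an ever larger change of the weights, although the slope in function space stays positive.

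Walls can also be combined. Apply the construction to $q$ groups whose features are jointly independent. This gives coordinates $\epsilon_1,\dots,\epsilon_q$, and the first step of Appendix C shows that gradient flow preserves all their signs. A teacher near the intersection of the walls is therefore surrounded by $2^q-1$ regions from which it cannot be reached, all within one chart on which the loss is strongly convex.

The results have several limits. We do not estimate how often standard initializations reach a wall, and we do not treat finite step sizes. Lemma 1 does not cover erf or ReLU. Theorem 1 does not address diverging input weights or centers with dependent features. It also leaves open whether a smaller group can be trapped at a non-minimal limit of higher codimension.

## A Groups of three to fifteen neurons lose at least two parameters

### A.1 Independence of features: proof of Lemma 1

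None of the three activations satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients. Solutions of such an equation can be singular only at finitely many complex points, whereas sigmoid and tanh have infinitely many poles. If softplus satisfied such an equation, so would its derivative, the sigmoid.

Suppose that $\sum_{j,l}P_{j,l}(x)\,\sigma^{(l)}(w_j\cdot x)=0$ on $\{x_n=1\}$, where $P_{j,l}$ is homogeneous of degree $l$. A nonzero homogeneous polynomial remains nonzero on this hyperplane. Assume that $P_{1,L}\ne0$, with $L$ maximal.

For each $j\ne1$, differentiate repeatedly along an input direction orthogonal to $w_j$ but not to $w_1$. This removes all terms at $w_j$. What remains is a relation at $w_1$ whose highest derivative has a nonzero multiple of $P_{1,L}$ as its coefficient. Restricting to a generic line gives a differential equation of the excluded kind.

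The features are therefore independent as functions. Their evaluation determinant on $N_0$ inputs is a nonzero analytic function, so it vanishes only on a null set. ∎

### A.2 Limits of $k$ neurons have length at most $k$

Let $S=\mathbb R[z_1,\dots,z_n]$. A polynomial $P$ defines a functional $T(f)=(f(\partial)P)(0)$ on $S$. The *length* of $P$ is the rank of the bilinear form $(f,g)\mapsto T(fg)$. Equivalently, it is the dimension of the span of $P$ and all its derivatives.

Consider $k$ neurons with input weights $w+s_i$, where $\|s_i\|_\infty\le\rho$ and $0<2k\rho\le1$. Put

$$\mu(f)=\sum_{i=1}^ka_if(s_i),\qquad m_j=\max_{|\beta|=j}|\mu(z^\beta)|,\qquad M=\max_{j<k}m_j .$$

Write a monomial of degree $j\ge k$ as $z^\gamma z_{l_1}\cdots z_{l_k}$. The polynomial $z^\gamma\prod_i\big(z_{l_i}-(s_i)_{l_i}\big)$ vanishes at every $s_i$. Hence $m_j\le\sum_{i=1}^k\binom ki\rho^im_{j-i}$. Since $\sum_{i\ge1}\binom ki(2k)^{-i}<1$, induction gives

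$$m_j\le M(2k\rho)^{j-k+1}\qquad\text{for all }j.$$

In the Taylor expansion of the joint output at $w$, the terms of order at least $k$ therefore sum to $O(\rho M)$. By independence of the features, the terms of lower order sum to a vector of norm at least $cM$, for some $c>0$.

If the output converges as $\rho\to0$, then $M$ stays bounded. The moments of degree below $k$ converge, and all higher moments tend to zero. The limit is $U_{w,P}$, where $P_j=\lim\frac1{j!}\sum_ia_i(s_i\cdot x)^j$ and $T=\lim\mu$. Each form $\mu(fg)$ has rank at most $k$, so $P$ has length at most $k$.

Let $\mathcal E_k$ consist of all pairs $(w,P)$ with $P$ of length at most $k$. Length at most two means $\deg P\le1$, and these pairs have dimension $2n+1\le k(n+1)-2$. It remains to prove the bound for pairs of length exactly $k$, for each $3\le k\le15$.

### A.3 A bound on the tangent space

Let $I=\{f:f(\partial)P=0\}$, $\mathfrak m=(z_1,\dots,z_n)$ and $s=\deg P\ge2$. For an ideal $J$, let $J_j^*\subset S_j$ be the space of degree-$j$ parts of elements of $J\cap\mathfrak m^j$.

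The algebra $A=S/I$ is local Gorenstein with socle $\mathfrak m^sA$. Its Hilbert function $H_j=\dim S_j/I_j^*$ satisfies $H_0=H_s=1$ and

$$H_1+\dots+H_{s-1}=k-2\le13.\tag{2}$$

There are finitely many such Hilbert functions. The polynomials with a given one form a semialgebraic set, which is a finite union of smooth manifolds.

On each manifold, the form $T(fg)$ on $S\times\mathfrak m^j$ has constant rank $\sum_{i\ge j}H_i$. Its left kernel is $(I:\mathfrak m^j)$ and its right kernel is $I\cap\mathfrak m^j$. The derivative of a family of forms of constant rank vanishes on the product of these two kernels. Hence every tangent vector $\dot T$ annihilates

$$J=\sum_{j=0}^{s+1}(I:\mathfrak m^j)\,(I\cap\mathfrak m^j)\ \supset\ I^2+\mathfrak m^{s+1}.$$

The manifold thus has dimension at most $\sum_{j\le s}\dim S_j/J_j^*$.

For $j\ge2$, let $V_j\subset S_1$ be the space of linear parts of elements of $\mathfrak m\cap(I:\mathfrak m^{j-1})$, and put $\nu_j=n-\dim V_j$. Then

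$$H_1=\nu_2\ge\nu_3\ge\dots\ge\nu_s\ge1,\qquad \nu_j=0\quad(j>s).$$

The first equality holds because the socle lies in $\mathfrak m^2A$, and $\nu_s\ge1$ holds because $\mathfrak m^sA\ne0$.

For $2\le j\le s$, define

$$q_j=\dim S_j/(J_j^*+V_jS_{j-1}),\qquad b_j=(\nu_j+1)H_{j-1}-q_j,$$

and put $b_j=0$ for $j>s$. Since $V_jI_{j-1}^*\subset J_j^*$,

$$\dim S_j/J_j^*\le q_j+(n-\nu_j)H_{j-1}=(n+1)H_{j-1}-b_j .$$

Degrees zero and one contribute at most $n+1$ dimensions, and $w$ contributes $n$. The pairs $(w,P)$ under consideration therefore have dimension at most

$$k(n+1)-1-\sum_jb_j .$$

To prove Theorem 1, it suffices to show that $\sum_jb_j\ge1$.

### A.4 Completing the count

We use three standard results.

*Symmetric decomposition [11, Theorem 1.5].* For $2\le j\le s+1$, the images of $\mathfrak m^iA\cap(0:\mathfrak m^{j-i})$ in degree $i$ form an ideal of the associated graded algebra of $A$. Here the annihilator is zero for $i\ge j$. Let $H^j$ be the Hilbert function of the quotient. Then $H^{s+1}=0$, and for $j\le s$ the difference $H^j_i-H^{j+1}_i$ is invariant under $i\mapsto j-i$. By definition, $H^j_1=\nu_j$ and $H_i^j\le H_i$.

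*Macaulay's bound [16].* For a standard graded algebra, a Hilbert function that is at most 2 in some degree $i\ge2$ is nonincreasing from that degree on. If its value in degree two is 3, its value in degree three is at most 4.

*Sumsets.* Finite nonempty sets $X,Y\subset\mathbb Z^\nu$ satisfy $|X+Y|\ge|X|+|Y|-1$. Also $|X+X|\ge2|X|$, unless $X$ is an arithmetic progression. Applied to leading monomials, this gives $\dim WW'\ge\dim W+\dim W'-1$ for nonzero spaces of forms. It also gives $\dim W^2\ge2\dim W$ for a space of quadrics of dimension at least four, because a progression in $\{0,1,2\}^\nu$ has at most three terms.

We claim that $H_i^j\ge\min(\nu_j,3)$ for $1\le i<j$. This is trivial for $j=s+1$. Assuming it for $j+1$, symmetry gives

$$H_{j-1}\ge H^j_{j-1}\ge\nu_j-\nu_{j+1}+\min(\nu_{j+1},3)\ge\min(\nu_j,3).\tag{3}$$

Macaulay's bound extends the claim to $2\le i<j$, and the case $i=1$ is immediate. By descending induction, (3) holds for all $2\le j\le s$.

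The quotient $S/(V_j)$ is a polynomial ring in $\nu_j$ variables, so $q_j\le\binom{\nu_j+j-1}{j}$. For $j\ge4$, the inclusion $I^2\subset J$ improves this to

$$q_j\le\binom{\nu_j+j-1}{j}-\dim\big(\bar I_2\,\bar I_{j-2}\big).\tag{4}$$

Here $\bar I_i$ is the image of $I_i^*$ modulo $V_j$, and it has codimension at most $H_i$.

The first bound on $q_j$, together with (3), gives:

- $b_2\ge\binom{\nu_2+1}2$;
- $b_j\ge1$ if $\nu_j=1$;
- $b_j\ge5-j$ if $\nu_j=2$;
- $b_4\ge-3$ if $\nu_4=3$.

By (2) and (3), $\nu_6\le2$ and $\nu_8\le1$. Thus $\sum_{j\ge6}b_j\ge-3$, and this sum is nonnegative if $\nu_6\le1$. If $\nu_3\le1$, we are done. Assume from now on that $\nu:=\nu_3\ge2$.

**Case 1: $\nu_4\le3$.** Then $H_1,H_2\ge\nu$, so $\nu\le6$ by (2). We obtain

$$b_2+b_3\ge\binom{\nu+1}2+\nu(\nu+1)-\binom{\nu+2}3=\frac{\nu(\nu+1)(7-\nu)}6 .$$

This equals 5 for $\nu=2$ and is at least 7 for $3\le\nu\le6$.

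- If $\nu_4\le2$, then $\sum b_j\ge5-3$.
- If $\nu_4=3$ and $\nu_5\le2$, then $\sum b_j\ge7-3-3$.
- If $\nu_5=3$, then (2) and (3) give $\nu_6\le1$ and $H_2+H_3\le7$. Hence $\dim\bar I_2\bar I_3\ge(6-H_2)+(10-H_3)-1\ge8$. By (4), $b_5\ge12-21+8=-1$, so $\sum b_j\ge7-3-1$.

**Case 2: $\nu_4\ge4$.** Now $H_1\ge4$ and $H_2\ge3$. If $\nu_5\ge3$, then (3) and $\nu_6\le2$ give $H_3+H_4\ge\nu_4+3\ge7$, contradicting (2). Hence $\nu_5\le2$ and $H_3\ge\nu_4$. Then (2) also forces $\nu_6\le1$, so $b_j\ge0$ for all $j\ge5$.

If $\nu_4\ge5$, then $(H_1,H_2,H_3)=(5,3,5)$, which violates Macaulay's bound. So $\nu_4=4$. Equations (2) and (3) now give $\nu-1\le H_2\le5$ and $\nu\in\{4,5\}$.

Modulo $V_4$, we have $\dim\bar I_2\ge10-H_2\ge5$. Thus (4) yields

$$b_4\ge20-35+2(10-H_2)=5-2H_2 .$$

- If $\nu=4$, then $\sum b_j\ge10+(5H_2-20)+(5-2H_2)=3H_2-5\ge4$.
- If $\nu=5$, then $\sum b_j\ge15+(6H_2-35)+(5-2H_2)=4H_2-15\ge1$.

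In every case $\sum b_j\ge1$, which proves Theorem 1. ∎

## B Sixteen neurons can lose only one parameter

### B.1 The stencil is rigid

Introduce variables $X_i$ for $i\in\mathbb F_2^3$, and put $Y_u=\sum_i(-1)^{u\cdot i}X_i$. Make the invertible substitution $X_0=2\tau$ and $X_i=\tau+x_i'$ for $i\ne0$. Then

$$Y_0=9\tau+\sum_ix_i',\qquad Y_u=\tau+\chi_u\cdot x'\quad(u\ne0).$$

Up to nonzero factors, the sixteen forms $X_i,Y_u$ are the forms $\ell_p=\tau+\zeta_p^\circ\cdot x'$. Parseval's identity $8\sum X_i^2=\sum Y_u^2$ becomes $\sum_p\alpha_p^\circ\ell_p^2=0$. This proves $C_0=C_1=C_2=0$.

**Lemma 2.** *Fix $\alpha_0=32$ and $\zeta_0=0$, and let $M_j=\frac1{j!}\sum_{p=0}^{15}\alpha_p(\zeta_p\cdot x')^j$. The map*

$$(\alpha_p,\zeta_p)_{p=1}^{15}\longmapsto(M_0,M_1,M_2,M_3)$$

*has an analytic local inverse $\Psi$ at the stencil.*

*Proof.* The moments are equivalent to the cubic form $\sum_p\alpha_p(\tau+\zeta_p\cdot x')^3$ in eight variables. Source and target both have dimension $15\cdot8=120=\binom{10}3$. The differential is

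$$\sum_{p=1}^{15}\big(\dot\alpha_p\ell_p+3\alpha_p^\circ\,\dot\zeta_p\cdot x'\big)\,\ell_p^2 .$$

A bracket vanishes only if $\dot\alpha_p=0$ and $\dot\zeta_p=0$. It therefore suffices to show that $\ell_1^2,\dots,\ell_{15}^2$ satisfy no nontrivial relation with linear forms as coefficients.

For $b\ne0$, let $Q_b$ be the sum of the four monomials $X_iX_{i+b}$. Since

$$Y_u^2=\sum_iX_i^2+2\sum_{b\ne0}(-1)^{u\cdot b}Q_b,$$

the sixteen squares span the 15-dimensional space with basis $X_i^2,Q_b$. By Parseval's identity, $\ell_1^2,\dots,\ell_{15}^2$ is another basis of this space. We may thus consider a relation

$$\sum_iL_iX_i^2+\sum_{b\ne0}\Big(\sum_iv_b(i)X_i\Big)Q_b=0$$

with linear forms $L_i$. For distinct nonzero $b,c$, the coefficient of $X_iX_{i+b}X_{i+c}$ gives

$$v_{b+c}(i)+v_c(i+b)+v_b(i+c)=0 .$$

Fix $o\in\mathbb F_2^3$, put $t_b=v_b(o+b)$, and take $i=o+b+c$. The equation becomes $t_b+t_c+t_{b+c}=0$. So $t$ sums to zero on every line of the Fano plane.

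Summing over all seven lines gives $\sum_ct_c=0$. Summing over the three lines through $b$ gives $2t_b+\sum_ct_c=0$. Hence $t=0$ for every $o$, and all $v_b$ vanish. The monomials $X_jX_i^2$ are distinct, so all $L_i$ vanish as well. ∎

### B.2 Two properties of the limiting cubic

Direct evaluation gives, for $i\ne j$,

$$6C_3(e_i)=\tfrac{80}9,\qquad C_3(e_i-e_j)=0,\qquad 24\,C_4(e_i-e_j)=16-64=-48.\tag{5}$$

For the last two values, note that $\chi_u\cdot(e_i-e_j)$ equals $2$ twice, $-2$ twice, and zero otherwise.

Let $W_j$ be the space of functions on the stencil given by polynomials of degree at most $j$. For $j=-1,0,1,2,3$, its dimensions are $0,1,8,15,16$. The value 15 is the dimension of the span of the $\ell_p^2$. The value 16 follows because $\alpha^\circ$ annihilates $W_2$ but not $W_3$.

Choose monomials $g_0=1,g_1,\dots,g_{15}$ such that those of degree at most $j$ form a basis of $W_j$.

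**Lemma 3.** *The sixteen polynomials $g_l(\partial)C_3$ are linearly independent.*

*Proof.* The form $\sum_p\alpha_p^\circ f(\zeta_p^\circ)g(\zeta_p^\circ)$ is nondegenerate on functions on the stencil. The vanishing moments and the dimensions above give $W_{3-j}^\perp=W_{j-1}$.

By homogeneity, it suffices to consider a combination $g$ of the chosen monomials of a single degree $j$. We have

$$g(\partial)C_3=\frac1{(3-j)!}\sum_p\alpha_p^\circ\,g(\zeta_p^\circ)\,(\zeta_p^\circ\cdot x')^{3-j}.$$

If this vanishes, then $g$ is orthogonal to all forms of degree $3-j$. It is automatically orthogonal to those of lower degree. Thus $g\in W_{j-1}$, which forces $g=0$ by the choice of basis. ∎

### B.3 The chart: proof of Theorem 2

The coordinate $\vartheta$ consists of:

- a center $w\in\mathbb R^n$;
- a polynomial $G$ of degree at most three in seven variables;
- vectors $\eta_1,\dots,\eta_{15}\in\mathbb R^{n-7}$;
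- the parameters of the further neurons.

Together with $\epsilon$, the first three items have $n+120+15(n-7)+1=16(n+1)$ coordinates. The base point $\xi^\circ$ has $w=w^\circ$, $G=C_3$, $\eta=0$, $\epsilon=0$, and the fixed further neurons.

Put $\gamma(z)=\big(z,\sum_{l\ge1}\eta_lg_l(z)\big)$ for $z\in\mathbb R^7$. With $\alpha_0=32$ and $\zeta_0=0$, define $\Theta$ by

$$(\alpha_p,\zeta_p)_{p=1}^{15}=\Psi(\epsilon^3G_0,\epsilon^2G_1,\epsilon G_2,G_3),\qquad a_p=\frac{\alpha_p}{\epsilon^3},\qquad w_p=w+\gamma(\epsilon\zeta_p).$$

For $\epsilon\ne0$, this map has a smooth left inverse. First recover $\epsilon=(32/a_0)^{1/3}$ and $w=w_0$. Then recover $\alpha_p$, $\zeta_p$ and $G$. Finally recover $\eta$ by interpolation, using that $(g_l(\zeta_p))_{l,p\ge1}$ is invertible near the stencil. Since the dimensions agree, $\Theta$ is a diffeomorphism onto an open set. Property 1 holds by construction.

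For an input $x$, let $\psi(z)=\sigma\big((w+\gamma(z))\cdot x\big)$. Taylor's formula and the identities $M_j=\epsilon^{3-j}G_j$ give

$$\sum_{p=0}^{15}a_p\psi(\epsilon\zeta_p)=\big(G(\partial)\psi\big)(0)+\epsilon\,E(\xi,x),$$

where $E$ is analytic in $\xi$. So the output extends analytically to $\epsilon=0$. There the group computes $U_{w,P}$ with

$$P(x)=G(\partial_z)\,e^{\gamma(z)\cdot x}\big|_{z=0},$$

which has degree three near the base point.

When only $\epsilon$ varies from $\xi^\circ$, the output is given by (1). Hence the differential of the group's output at $\xi^\circ$ is $U_{w^\circ,D}$, where

$$D=\dot G(x')+(\dot w\cdot x)\,C_3(x')+\dot\epsilon\,C_4(x')+\sum_{l\ge1}(\dot\eta_l\cdot x'')\,g_l(\partial)C_3(x').$$

Suppose that a tangent vector lies in the kernel of the differential of $F$. By (R), its components for the further neurons vanish, and $D=0$ as a polynomial.

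The terms involving $x''$ give $\dot w''=0$ and $\dot\eta=0$, by Lemma 3. The remaining terms of degree at most three give $\dot G=0$. We are left with

$$(\dot w'\cdot x')\,C_3+\dot\epsilon\,C_4=0 .$$

Evaluating at $e_i-e_j$ gives $\dot\epsilon=0$ by (5), and then $\dot w'=0$.

Thus $F$ is an immersion at $\xi^\circ$, and an embedding on a small ball. The same calculation shows that $(w,G,\eta)\mapsto(w,P)$ is an immersion. This proves properties 2 and 3. ∎

## C A channel to the wall need not end at a minimum

This appendix proves Theorem 3. Positive constants $c$ and $K$ may change from line to line and do not depend on time.

### C.1 The flow is trapped

For the labels $y^\circ=F(\xi^\circ)$, the Hessian of the loss at $\xi^\circ$ is $\frac2NDF^\top DF$, which is positive definite. Replace $B$ by a sufficiently small closed concentric ball. There are then a neighborhood $\mathcal Y_0$ of $y^\circ$, a smaller open concentric ball $B'$, and $\lambda>0$ such that, for all $y\in\mathcal Y_0$:

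- $\mathcal L$ is strongly convex on $B$;
- $\mathcal L>\lambda$ on $\partial B$;
- $\mathcal L<\lambda$ on $B'$.

The minimizer $\xi^*(y)$ on $B$ is interior and depends continuously on $y$. It equals $\xi$ when $y=F(\xi)$. Define

$$\mathcal Y=\{y\in\mathcal Y_0:\epsilon^*(y)<0\},\qquad \mathcal O=\Theta(B'\cap\{\epsilon>0\}).$$

Both sets are open and nonempty. The set $\mathcal Y$ contains the labels of every teacher $\Theta(\xi)$ with $\xi$ near $\xi^\circ$ and $\epsilon<0$.

Fix $y\in\mathcal Y$, and let $\xi_\infty$ minimize $\mathcal L$ on $B\cap\{\epsilon\ge0\}$. This point is not on $\partial B$. It is not critical either, because $\xi^*$ is the only critical point in $B$. Hence it lies on $\{\epsilon=0\}$, with $\nabla_\vartheta\mathcal L=0$ and $h=\partial_\epsilon\mathcal L>0$.

Write $u=\xi-\xi_\infty$ and $\Delta=\mathcal L-\mathcal L_\infty$. Then

$$h\epsilon+c|u|^2\le\Delta\le h\epsilon+K|u|^2.\tag{6}$$

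Along gradient flow, the Cauchy–Schwarz inequality gives

$$\|\theta(t)-\theta(t_0)\|^2\le(t-t_0)\big(\mathcal L(t_0)-\mathcal L(t)\big).$$

So the flow exists for all time. It cannot reach $\partial B$, since the loss decreases. It cannot reach $\epsilon=0$ in finite time, since $a_0=32\epsilon^{-3}$. Taking $t_0$ large in the same inequality shows that $\|\theta(t)\|^2=o(t)$. Therefore

$$t\,\epsilon(t)^6\to\infty.\tag{7}$$

### C.2 The flow converges to the wall

The map $\widetilde\Theta=\epsilon^3\Theta$ is analytic on $B$, and $\|\widetilde\Theta(\xi_\infty)\|=\bar\alpha$. The last component of $u$ is $\epsilon$, so

$$D\Theta\,u=\epsilon^{-3}\big(-3\widetilde\Theta+D\widetilde\Theta\,u\big).$$

Convexity gives $\Delta\le\nabla_\xi\mathcal L\cdot u=\nabla_\theta\mathcal L\cdot D\Theta\,u$. Hence

$$-\dot\Delta=\|\nabla_\theta\mathcal L\|^2\ge\frac{\epsilon^6\Delta^2}{(3\bar\alpha+K|u|)^2}.\tag{8}$$

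By (7), $\int^\infty\epsilon^6\,dt=\infty$. Integrating (8) shows that $1/\Delta\to\infty$, and (6) then gives $\xi(t)\to\xi_\infty$. This proves part 1. It also gives $\|\theta\|\sim\bar\alpha\,\epsilon^{-3}$.

### C.3 The exact rate

Put $\Lambda=(9\bar\alpha^2h^6/7)^{1/7}$.

*Upper bound.* Fix a small $\delta>0$. At each sufficiently large time, one of two cases applies.

If $|u|^2\le\delta\Delta$, then (6) gives $h\epsilon\ge(1-K\delta)\Delta$. By (8),

$$\frac d{dt}\Delta^{-7}\ge(1-K\delta)\Lambda^{-7},$$

with $K$ independent of $\delta$.

If $|u|^2>\delta\Delta$, then strong convexity gives $|\nabla_\vartheta\mathcal L|\ge c|u|-K\epsilon\ge c\sqrt{\delta\Delta}$, because $\epsilon\le\Delta/h=o(\sqrt\Delta)$. Since $\|\partial_\vartheta\Theta\|\le K\epsilon^{-3}$, we get $-\dot\Delta\ge c\delta\epsilon^6\Delta$. By (7),

$$\frac d{dt}\Delta^{-7}\ge\frac2t\,\Delta^{-7}.$$

The positive function $v=\Delta^{-7}/t$ therefore eventually satisfies

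$$t\dot v\ge\min\big\{(1-K\delta)\Lambda^{-7}-v,\ v\big\}.$$

Comparison in the time variable $\log t$ gives $\liminf v\ge(1-K\delta)\Lambda^{-7}$. Letting $\delta\to0$, we obtain

$$h\epsilon\le\Delta\le(1+o(1))\,\Lambda t^{-1/7}.\tag{9}$$

*Lower bound.* Write $h\epsilon(t)=\varrho(t)\Lambda t^{-1/7}$, so that $\varrho\le1+o(1)$. The Cauchy–Schwarz inequality, integration by parts, and both inequalities in (9) give

$$
\begin{aligned}
\|\theta(t)-\theta(0)\|^2&\le\Big(\int_0^ts^{-4/7}\,ds\Big)\Big(\int_0^t-\dot\Delta(s)\,s^{4/7}\,ds\Big)\\
&=\frac73\,t^{3/7}\Big(\frac47\int_0^t\Delta(s)\,s^{-3/7}\,ds-\Delta(t)\,t^{4/7}\Big)\\
&\le\frac79\,\Lambda t^{6/7}\big(4-3\varrho+o(1)\big).
\end{aligned}
$$

On the other hand,

$$\|\theta(t)\|^2\sim\bar\alpha^2\epsilon^{-6}=\frac79\,\Lambda t^{6/7}\varrho^{-6}.$$

Thus $\varrho^{-6}\le4-3\varrho+o(1)$. Convexity gives $\varrho^{-6}\ge7-6\varrho$, so $\varrho\ge1-o(1)$. Together with (9), this shows that $h\epsilon\sim\Delta\sim\Lambda t^{-1/7}$, which proves part 2.

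### C.4 Reflection crosses the wall

Since $\partial_\epsilon\mathcal L$ is continuous and $\xi(t)\to\xi_\infty$,

$$\mathcal L(\vartheta(t),-\epsilon(t))-\mathcal L_\infty=\Delta-(2h+o(1))\,\epsilon=-(h+o(1))\,\epsilon .$$

This is negative for large $t$.

The sublevel set of the reflected point in $B$ is compact. It avoids both $\partial B$ and $\{\epsilon\ge0\}$, and its only critical point is $\xi^*$. The restarted flow therefore converges to the finite local minimum $\Theta(\xi^*)$, which proves part 3.

For the teachers of Appendix C.1, this minimum is the teacher itself, and $\mathcal L_\infty>\mathcal L(\xi^*)=0$. ∎
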